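\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}
\def\M{\mathcal{M}}
\def\F{\mathcal{F}}
\def\eps{\varepsilon}

\title{Consistent Beliefs as Limits of Common Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite type space has a common prior with full support exactly when it contains no acceptable bet. Hellman and Pint\'er (2025) showed that in an infinite type space the absence of such bets cannot be read off the set of common priors. This paper identifies the sense in which such beliefs still come from a common prior.

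We consider finitely many players with countably additive beliefs on an arbitrary measurable space, and interim correlated rationalizability in finite games. There are three results. (1) No bet survives a positive entry fee if and only if all beliefs derive from one finitely additive system of conditional probabilities. (2) This holds if and only if, for every finite-valued payoff parameter, the whole type space is a strategic limit of finite type spaces that have a common prior with full support. (3) For a fixed finite parameter set, a type lies in the strategic closure of the finite common prior types if and only if she expects no gain from any strategically continuous acceptable bet on the universal type space. This closure is the support of a single common prior, and its complement is the set of types who gain from a single such bet.

\bigskip
\noindent\textit{Keywords:} Type space, Common prior, Consistency of beliefs, Bet, Strategic topology, Rationalizability
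\end{abstract}

\section{Introduction}

The literature has examined what a common prior says about interim beliefs in two ways. The first uses bets. Morris (1994) proved that a finite type space has a common prior giving every type positive probability if and only if it has no \emph{acceptable bet}, one from which no type expects a loss and some type expects a gain. Related dualities cover finite spaces (Samet, 1998), compact spaces (Feinberg, 2000; Heifetz, 2006), countable spaces (Lehrer and Samet, 2014) and finitely additive priors (Hellman and Pint\'er, 2022). Hellman and Pint\'er (2025) studied the absence of acceptable bets in arbitrary type spaces, under the name \emph{strong consistency}. They gave two type spaces with the same unique common prior, only one of which is strongly consistent. They concluded that consistency should not be thought of as coming from an ex-ante stage.

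The second way uses games. The types of finite common prior models are dense in the universal type space in the product topology (Lipman, 2003), so approximate knowledge of finitely many orders of belief never refutes a common prior. They are not dense in the \emph{strategic topology} of Dekel, Fudenberg and Morris (2006), in which types are close when their rationalizable behaviour is close. The common prior assumption therefore restricts the behaviour of an individual type, even if small errors are allowed. To our knowledge these restrictions have not been characterised.

We show that the two questions answer each other. The link is a small change in the notion of an acceptable bet. Call a bet \emph{fee-proof} if some type takes part in it, and all types who take part would still do so if charged a fixed positive entry fee.

The first result is that a type space has no fee-proof bet if and only if it has a \emph{common conditional prior}. This is one finitely additive system of conditional probabilities from which all beliefs are obtained, including those of types with probability zero.

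The second and central result is that the same condition describes the limits of the type spaces in Morris's theorem (Theorem \ref{thm:main}). Suppose there is no fee-proof bet, and fix a finite-valued payoff parameter, finitely many finite games and a tolerance. Then there is one finite model, with a common prior of full support, that reproduces the rationalizable behaviour of \emph{every} type of the given space, and \emph{every} type of which behaves like some type of the given space. If there is a fee-proof bet, this fails for a suitable parameter and a game with two actions. In particular, no finite list of finite games robustly separates strongly consistent beliefs from beliefs formed at an actual ex-ante stage.

The third result fixes a finite parameter set and determines the strategic closure of the finite common prior types (Theorem \ref{thm:universal}). On the universal type space there are one common prior and one strategically continuous bet, from which nobody expects a loss, with the following property. Each type either lies in the support of the prior or expects a gain from the bet, and no type does both. The first alternative describes the closure. In this sense the refusal of speculative bets is the only robust restriction that a common prior places on a type's rationalizable behaviour.

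Several earlier papers are close to these results. Chen, Di Tillio, Faingold and Xiong (2017) describe the strategic topology in terms of beliefs and study the genericity of common prior types. Bergemann, Morris and Veiel (2024) and Gossner and Veiel (2026) approximate a given common prior by finite ones, and the former also discuss improper priors as limits. Their approximations are ex ante, so types of small probability may be ignored. Here no prior is given and no type may be ignored, and this is the main difficulty.

We also borrow several ideas. Full systems of conditional probabilities go back to R\'enyi (1955) and Dubins (1975), and our first result is a many-player relative of the coherence theorems for called-off bets (Williams, 2007). The use of Farkas' lemma to obtain bets on play follows Nau and McCardle (1990). Hiding a player's position in an order of elimination is familiar from information design (Morris, Oyama and Takahashi, 2024). We do it with the random dates of Jakobsen, S\o rensen and Conitzer (2016).

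\subsection{Outline of the Paper}

Section \ref{sec:main} sets out the model and proves the two theorems. Section \ref{sec:ex} applies Theorem \ref{thm:main} to the examples of Hellman and Pint\'er and to two standard improper priors. Section \ref{sec:con} concludes. The appendices contain a combinatorial lemma and two lemmas on the strategic topology.

\section{Main results}\label{sec:main}

Throughout, $N=\{1,\dots,n\}$ is the set of players, with $n\ge2$. The total variation distance between two probabilities is $\sup_E|p(E)-q(E)|$.

\begin{definition}
A \emph{type space} $T$ consists of a nonempty measurable space $(\Omega,\A)$ and, for each $i\in N$, a $\sigma$-field $\M_i\subseteq\A$ and a function $t_i\colon\Omega\times\A\to[0,1]$ such that
\begin{enumerate}
\item $t_i(\omega,\cdot)$ is a probability measure for every $\omega\in\Omega$,
\item $t_i(\cdot,E)$ is $\M_i$-measurable for every $E\in\A$,
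\item $t_i(\omega,F)=1$ whenever $\omega\in F\in\M_i$.
\end{enumerate}
\end{definition}

We write $\E_ig(\omega)=\int g\,dt_i(\omega,\cdot)$, and refer to player $i$ at a state $\omega$ as a \emph{type} of $i$. A \emph{common prior} is a probability measure $\mu$ with $\mu(E\cap F)=\int_Ft_i(\cdot,E)\,d\mu$ for all $i$, $E\in\A$ and $F\in\M_i$.

\subsection{Bets and conditional priors}

\begin{definition}
A \emph{bet} is a family $f=(f_i)_{i\in N}$ of bounded measurable functions with $\sum_if_i=0$. It is \emph{acceptable} if all the functions $\E_if_i$ are non-negative and one of them is positive somewhere. It is \emph{fee-proof} if there are $c>0$ and events $F_i\in\M_i$, not all empty, such that for every $i$
\begin{equation*}
f_i=0\ \text{ outside } F_i,\qquad \E_if_i\ge c\ \text{ on } F_i .
\end{equation*}
\end{definition}

In words, $F_i$ is the event that player $i$ takes part. A type who stays out neither pays nor receives anything, and a type who takes part is willing to pay $c$ for doing so.

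Every fee-proof bet is acceptable, so a strongly consistent type space has none. The fee cannot be dispensed with in a theorem about limits. Suppose that there are two states, that Anne knows the state, and that Ben is sure of the first. A payment from Ben to Anne at the second state is an acceptable bet. Yet these beliefs are a limit of beliefs derived from common priors with full support.

\begin{definition}
A \emph{common conditional prior} assigns to each nonempty $F\in\A$ a finitely additive probability $P(\cdot\mid F)$ on $\A$, with $P(F\mid F)=1$, such that
\begin{enumerate}
\item $P(E\mid H)=P(E\mid F)\,P(F\mid H)$ whenever $E\subseteq F\subseteq H$ and $F\neq\emptyset$,
\item $P(E\mid F)=\int t_i(\cdot,E)\,dP(\cdot\mid F)$ for all $i$, all $E\in\A$ and all nonempty $F\in\M_i$.
\end{enumerate}
\end{definition}

If $t_i$ is constant on $F\in\M_i$, then $P(\cdot\mid F)$ is the belief of player $i$ on $F$. So conditioning on a type recovers that type's belief, as it does under a prior with full support.

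The next lemma is the only place where the absence of fee-proof bets is used.

\begin{lemma}\label{lem:nu}
Suppose that $T$ has no fee-proof bet. For every finite field $\F\subseteq\A$ and every $\delta>0$ there is a probability $\nu$ on $\F$, positive on all nonempty sets, such that
\begin{equation*}
\nu(E\mid F)>\inf_{\omega\in F}t_i(\omega,E)-\delta
\end{equation*}
for all $i$, all $E\in\F$ and all nonempty $F\in\F\cap\M_i$.
\end{lemma}

\begin{proof}
For each such triple let $g_{i,E,F}=1_F\,(1_E-\inf_Ft_i(\cdot,E)+\delta)$. Then $\E_ig_{i,E,F}\ge\delta1_F$. By the minimax theorem, either some probability on $\F$ gives all these functions a positive integral, or some convex combination $\sum\lambda_{i,E,F}\,g_{i,E,F}$ is non-positive everywhere. In the first case a small perturbation of that probability is the required $\nu$.

In the second case let $f_i=\sum_{E,F}\lambda_{i,E,F}\,g_{i,E,F}$, and let $F_i$ be the union of the sets $F$ that occur in this sum with positive weight. The surplus $-\sum_if_i$ is non-negative and vanishes outside $\bigcup_iF_i$. At each state of this union, give it to the first player who takes part. The result is a fee-proof bet, with $c$ equal to $\delta$ times the least positive weight. This is a contradiction.
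\end{proof}

\subsection{Limits of common priors}

A \emph{parameter} is a measurable map $\theta$ from $\Omega$ to a finite set $\Theta$. A \emph{game} $G$ consists of finite action sets $A_i$ and payoff functions $u_i\colon\Theta\times\prod_jA_j\to\R$. We recall interim correlated rationalizability (Dekel, Fudenberg and Morris, 2006, 2007) in a convenient form.

Let $a\in A_i$, let $\beta$ be a mixed action of $i$, and let $B_{-i}=(B_j)_{j\ne i}$ be nonempty sets of actions. For $\vartheta\in\Theta$, and for a distribution $p$ of pairs $(\vartheta,B_{-i})$, put
\begin{align*}
d_{a,\beta}(\vartheta,B_{-i})&=\min_{a_{-i}\in\prod_{j\ne i}B_j}\big[u_i(\vartheta,\beta,a_{-i})-u_i(\vartheta,a,a_{-i})\big],\\
\rho_a(p)&=\max_\beta\int d_{a,\beta}\,dp .
\end{align*}
The function $d_{a,\beta}$ is non-increasing in the sets $B_j$, and $\rho_a$ is Lipschitz. By the minimax theorem, $\rho_a(p)\le\eps$ if and only if $a$ is an $\eps$-best reply to some \emph{conjecture}. By this we mean a joint distribution of $(\vartheta,B_{-i},a_{-i})$ that has marginal $p$ and satisfies $a_j\in B_j$ for all $j\neq i$.

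When the sets $B_j$ depend measurably on the state, $\rho_a(\omega,B)$ denotes the value of $\rho_a$ at the law of $(\theta,B_{-i})$ under $t_i(\omega,\cdot)$. For $\eps\ge0$ define
\begin{equation*}
R_i^0=A_i,\qquad R_i^{k+1}(\omega)=\{a:\rho_a(\omega,R^k)\le\eps\},\qquad R_i=\bigcap_kR_i^k .
\end{equation*}
These sets are nonempty, $\M_i$-measurable, decreasing in $k$ and increasing in $\eps$. We write $R_i(\omega;G,\eps)$ or $R_i(G,\eps)$ when needed. The elements of this set are \emph{$\eps$-rationalizable}, or \emph{rationalizable} if $\eps=0$. We use two standard facts, which follow from bounded convergence and from induction on $k$ respectively.

\begin{itemize}
\item[(R1)] $R_i(\omega)=\{a:\rho_a(\omega,R)\le\eps\}$.
\item[(R2)] If $\rho_a(\omega,B)\le\eps$ for all $i$, $\omega$ and $a\in B_i(\omega)$, then $B_i\subseteq R_i$ for all $i$.
\end{itemize}

The behaviour of a type is summarised by the numbers
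\begin{equation*}
h_i(\omega;G,a)=\inf\{\eps\ge0:a\in R_i(\omega;G,\eps)\}.
\end{equation*}

\begin{definition}
A \emph{finite common prior model} over $\Theta$ consists of finite signal sets $S_i$ and a probability on $\Theta\times\prod_iS_i$ under which every signal has positive probability. Each player observes her signal and applies Bayes' rule.

The pair $(T,\theta)$ is a \emph{strategic limit} of such models if, for every finite set $\Gamma$ of games and every $\eps>0$, there is a finite common prior model such that every type of $T$ is matched by a type of the model, and every type of the model is matched by a type of $T$. Here two types of player $i$ \emph{match} if their values of $h_i(\cdot\,;G,a)$ differ by at most $\eps$ for all $G\in\Gamma$ and all actions $a$.
\end{definition}

\begin{theorem}\label{thm:main}
For a type space $T$ the following are equivalent.
\begin{enumerate}
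\item[(a)] There is no fee-proof bet.
\item[(b)] There is a common conditional prior.
\item[(c)] For every parameter $\theta$, the pair $(T,\theta)$ is a strategic limit of finite common prior models.
\item[(d)] For every parameter, every game and every $\eps>0$, each action that is rationalizable for a type of $T$ is $\eps$-rationalizable for a type of some finite common prior model.
\end{enumerate}
\end{theorem}

Clearly (c) implies (d). We first prove the three short implications.

\begin{proof}[Proof that (a) and (b) are equivalent]
Assume (a). Direct the pairs $(\F,\delta)$ by increasing $\F$ and decreasing $\delta$, and choose $\nu$ for each pair by Lemma \ref{lem:nu}. Each number $\nu(E\mid F)$ is eventually defined, and by Tychonoff's theorem they all converge along a subnet. Call the limits $P(E\mid F)$. Finite additivity, $P(F\mid F)=1$ and the chain rule pass to the limit. Moreover $P(E\mid F)\ge\inf_Ft_i(\cdot,E)$ for nonempty $F\in\M_i$.

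Split such an $F$ into finitely many nonempty sets $F^k\in\M_i$ on which $t_i(\cdot,E)$ varies by at most $\delta$. Then
\begin{equation*}
P(E\mid F)=\sum_kP(E\mid F^k)P(F^k\mid F)\ge\int t_i(\cdot,E)\,dP(\cdot\mid F)-\delta .
\end{equation*}
Let $\delta\to0$. The same inequality for the complement of $E$ gives equality.

Conversely, assume (b), let $f$ be fee-proof, and let $H=\bigcup_iF_i$. If $F_i\neq\emptyset$, then
\begin{align*}
\int f_i\,dP(\cdot\mid H)&=P(F_i\mid H)\int f_i\,dP(\cdot\mid F_i)\\
&=P(F_i\mid H)\int\E_if_i\,dP(\cdot\mid F_i)\ge c\,P(F_i\mid H).
\end{align*}
Summing over these players gives $0\ge c$, a contradiction.
\end{proof}

\begin{proof}[Proof that (d) implies (a)]
Let $f$ be fee-proof. Round each $f_i$ down to a multiple $g_i$ of $c/2$. Then $\sum_ig_i\le0$, $g_i=0$ outside $F_i$, and $\E_ig_i\ge c/2$ on $F_i$. Let $M$ bound all the $|g_i|$, and let $J(\omega)=\{j:\omega\in F_j\}$. Take $\theta=(g,J)$ as the parameter, with $\Theta$ its range.

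Each player chooses In or Out. Out pays $c/2$. In pays $g_i$ if the set of players choosing In is exactly $J$, and pays $-M$ otherwise. In $T$, choosing In exactly on $F_i$ is a best reply when the others do the same. By (R2), In is rationalizable on $F_i$.

Now take a finite common prior model and $0<\eps<c/2$. Let $J'$ be the random set of players for whom In is $\eps$-rationalizable. Put $\bar g_i=g_i$ if $i\in J\subseteq J'$, and $\bar g_i=-M$ otherwise. Against $\eps$-rationalizable play, In pays at most $\bar g_i$. By (R1), $\E_i\bar g_i\ge c/2-\eps>0$ whenever $i\in J'$. On the other hand $\sum_{i\in J'}\bar g_i\le0$ at every state. Integrating with respect to the prior shows that $J'$ is empty almost surely. Since every signal has positive probability, In is $\eps$-rationalizable for no type, and (d) fails.
\end{proof}

For the remaining implication it is not enough to pool similar types and apply Lemma \ref{lem:nu}. An action may be eliminated for every type, but only after unboundedly many rounds, and pooling can make that chain of eliminations circular. We therefore keep the order of the eliminations and give the late ones new random dates. A few types learn too much from their dates, and we then repair their beliefs.

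\begin{proof}[Proof that (a) implies (c)]
Fix $\theta$ and $\Gamma$. Rescaling payoffs rescales $h$, so we may assume $|u_i|\le1$ in all the games. Then $|d_{a,\beta}|\le2$ and $h_i\le2$. Fix $\delta>0$, put $\gamma=12\delta$, and let $\mathcal E=\{\gamma,2\gamma,\dots,q\gamma\}$ with $q\gamma>2$. We construct a model with tolerance $2\gamma$.

\medskip
\emph{Step 1: Schedules.} An \emph{item} of player $i$ is a triple $\alpha=(G,\eps,a)$, where $G\in\Gamma$, $\eps\in\mathcal E$, and $a$ is an action of $i$ in $G$. Let $D$ be the total number of items of all players. A \emph{schedule} $r_i$ gives each item of $i$ a date in $\{1,2,\dots,\infty\}$, with at least one infinite date for each pair $(G,\eps)$. At a state $\omega$ of $T$, let $r_i(\omega)(\alpha)$ be the least $k$ with $a\notin R_i^k(\omega;G,\eps)$, or $\infty$ if there is none.

For a profile $r$ of schedules and an item $\alpha=(G,\eps,a)$ of $i$, put
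\begin{equation*}
B_j^\alpha(r)=\{b:r_j(G,\eps,b)\ge r_i(\alpha)\},\qquad e_{\alpha,\beta}(\vartheta,r)=d_{a,\beta}(\vartheta,B_{-i}^\alpha(r)).
\end{equation*}
In $T$, the set $B_j^\alpha$ is $R_j^{k-1}$ when $\alpha$ has a finite date $k$, and is $R_j$ when $\alpha$ has date $\infty$. Each player is sure of her own schedule. Hence
\begin{equation}\label{eq:T}
\max_\beta\E_ie_{\alpha,\beta}(\omega)\
\begin{cases}\le\eps&\text{if }r_i(\omega)(\alpha)=\infty,\\ >\eps&\text{otherwise.}\end{cases}
\end{equation}

Write $r_j'\preceq r_j$ if the two schedules have the same infinite entries and $r_j'\le r_j$. By Dickson's lemma, a subset of $\mathbb N^k$ has finitely many minimal elements, and each of its elements lies above one of them. So the same holds for the set of schedules of $j$ that occur in $T$, ordered by $\preceq$. Let $K$ be a positive integer bounding the finite dates in the minimal schedules of all players. A date is \emph{late} if it is finite and exceeds $K$.

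\medskip
\emph{Step 2: Labels.} To \emph{compress} a schedule, or a profile of schedules, replace its distinct late dates by $K+1,K+2,\dots$ in increasing order. Let $\pi(\omega)$ consist of $\theta(\omega)$ and the compression of the profile $r(\omega)$. Then $\pi$ takes finitely many values, and $e_{\alpha,\beta}$ is a function of $\pi$.

Partition the set of distributions of $\pi$ into finitely many Borel cells of total variation diameter at most $\delta$. The \emph{label} $\ell_i(\omega)$ consists of the compression of $r_i(\omega)$ alone and the cell containing the law of $\pi$ under $t_i(\omega,\cdot)$. It is $\M_i$-measurable. A label is \emph{early} if its schedule has no late date.

Let $W$ be the finite range of $(\pi,\ell_1,\dots,\ell_n)$. Lemma \ref{lem:nu}, applied to the field generated by this map, gives a strictly positive probability $\nu$ on $W$. For a label $l$ of player $i$, write $\nu_l=\nu(\cdot\mid\ell_i=l)$. If $\ell_i(\omega)=l$, the laws of $\pi$ under $\nu_l$ and under $t_i(\omega,\cdot)$ are within $2\delta$ in total variation. Therefore
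\begin{equation}\label{eq:nu}
\Big|\int e_{\alpha,\beta}\,d\nu_l-\E_ie_{\alpha,\beta}(\omega)\Big|\le8\delta .
\end{equation}

\medskip
\emph{Step 3: Random dates.} Choose $\eta>0$ with $2n\eta/\delta\le\delta\min_w\nu(w)$. By Lemma \ref{lem:dates} there are bounded random integers $K<X_1<\dots<X_D$ such that the laws of any two subsequences of equal length are within $\eta$ in total variation. For $J\subseteq\{1,\dots,D\}$, let $X_J$ denote the corresponding subsequence.

Draw $w$ from $\nu$, draw $X$ independently, and replace each date $K+m$ in the profile of $w$ by $X_m$. This does not change any $e_{\alpha,\beta}$. Give player $i$ the signal $s_i=(l,x)$, where $l=\ell_i(w)$ and $x$ lists the distinct late dates of her new schedule in increasing order. Thus $x=X_{J_i(w)}$ for a set $J_i(w)$ whose size $k(l)$ depends only on $l$. A signal determines a schedule, obtained by inserting $x$ into the compressed schedule in $l$. So $e_{\alpha,\beta}$ is defined for every value of the parameter and every profile of signals.

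Let $\mu_0$ be the law of $(\theta,s_1,\dots,s_n)$, and let $S_i$ be the set of signals of $i$ with positive probability. Every label occurs in some signal. An early label is itself a signal, with $x$ empty, and has probability at least $\min_w\nu(w)$. For $s=(l,x)\in S_i$ put
\begin{equation*}
v_s=\sum_{w:\,\ell_i(w)=l}\nu(w)\,\big|\Pr(X_{J_i(w)}=x)-\Pr(X_{\{1,\dots,k(l)\}}=x)\big| .
\end{equation*}
Then $\sum_{s\in S_i}v_s\le2\eta$, and $v_s=0$ if $l$ is early.

\medskip
\emph{Step 4: Repair.} For each $w\in W$ choose a state $\omega_w$ of $T$ that yields $w$. For each player $j$, choose a state at which her schedule is minimal and $\preceq r_j(\omega_w)$. Her label at that state is early, so it is a signal $s_j^w\in S_j$.

For each $i$ and each $s=(l,x)\in S_i$, add to $\mu_0$ the measure
\begin{equation*}
\frac{v_s}{\delta}\times\text{the law of }(\theta(w),s,s_{-i}^w)\text{ under }\nu_l ,
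\end{equation*}
which we call the \emph{repair of $s$}. The total mass added is at most $2n\eta/\delta\le\delta\min_w\nu(w)$. After normalisation we obtain a finite common prior model with signal sets $S_i$.

Let $\alpha$ be an item of $i$. We claim that
\begin{equation}\label{eq:repair}
e_{\alpha,\beta}(\theta(w),s,s_{-i}^w)\ge e_{\alpha,\beta}(w)\quad\text{whenever }\ell_i(w)=l,
\end{equation}
with equality if $\alpha$ has date $\infty$. The schedule of $s$ and $r_i(\omega_w)$ have the same compression, so there are three cases. If $\alpha$ has date $\infty$ in both, the sets $B_j^\alpha$ on the two sides coincide. If it has the same date $k\le K$ in both, the sets on the left are contained in those on the right, because the opponents' dates have only been lowered. If it is late in both, the sets on the left contain only actions with date $\infty$, and the same inclusion holds. The claim follows from the monotonicity of $d_{a,\beta}$.

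\medskip
\emph{Step 5: Beliefs in the model.} Fix $s=(l,x)\in S_i$. Write $e=e_{\alpha,\beta}$ and $\bar e=\int e\,d\nu_l$, so that $|e-\bar e|\le4$. We have
\begin{equation*}
\int_{\{s_i=s\}}(e-\bar e)\,d\mu_0=\sum_{w:\,\ell_i(w)=l}\nu(w)\Pr(X_{J_i(w)}=x)\,(e(w)-\bar e).
\end{equation*}
The sum would vanish if every $J_i(w)$ were $\{1,\dots,k(l)\}$. So its absolute value is at most $4v_s$.

If $l$ is not early, the only mass added to $\{s_i=s\}$ is the repair of $s$, which has mass $v_s/\delta$. By \eqref{eq:repair} it contributes a non-negative amount to the integral of $e-\bar e$, and contributes zero if $\alpha$ has date $\infty$. If $l$ is early, then $v_s=0$, and the mass added to $\{s_i=s\}$ is at most $\delta\mu_0(s_i=s)$.

In both cases, dividing by the total mass of $\{s_i=s\}$ gives $\E_ie(s)\ge\bar e-4\delta$. It also gives $\E_ie(s)\le\bar e+4\delta$ if $\alpha$ has date $\infty$. Together with \eqref{eq:T} and \eqref{eq:nu}, this yields
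\begin{equation}\label{eq:model}
\max_\beta\E_ie_{\alpha,\beta}(s)\
\begin{cases}\le\eps+\gamma&\text{if $s$ gives $\alpha$ date }\infty,\\ >\eps-\gamma&\text{otherwise.}\end{cases}
\end{equation}

\medskip
\emph{Step 6: Behaviour in the model.} Fix $G\in\Gamma$ and $\eps\in\mathcal E$. By the first line of \eqref{eq:model} and (R2), every action with date $\infty$ is $(\eps+\gamma)$-rationalizable.

No action with a finite date is $(\eps-\gamma)$-rationalizable. We prove this by induction on the date, for all players and signals together. Suppose that $s$ gives $\alpha=(G,\eps,a)$ date $k$, and that the claim holds for earlier dates. Then $R_j(G,\eps-\gamma)\subseteq B_j^\alpha$ on $\{s_i=s\}$ for all $j\ne i$. The second line of \eqref{eq:model} gives $\rho_a(s,R(G,\eps-\gamma))>\eps-\gamma$, and (R1) completes the induction.

Finally, let $s=(l,x)\in S_i$ and let $\ell_i(\omega)=l$. The two schedules have the same infinite entries. So for every $\eps\in\mathcal E$,
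\begin{align*}
h_i(\omega;G,a)<\eps&\implies h_i(s;G,a)\le\eps+\gamma,\\
h_i(\omega;G,a)>\eps&\implies h_i(s;G,a)\ge\eps-\gamma .
\end{align*}
Hence $|h_i(s;G,a)-h_i(\omega;G,a)|\le2\gamma$. The same labels occur in $T$ and in the model, so every type on either side is matched.
\end{proof}

\subsection{The universal type space}

Theorem \ref{thm:main} lets payoffs depend on any event. We now fix the finite set $\Theta$. A bet may then rest on events that no game over $\Theta$ can detect, so the class of bets has to be restricted.

Let $U_i$ be the set of player $i$'s hierarchies of beliefs over $\Theta$ in the universal type space (Mertens and Zamir, 1985; Heifetz and Samet, 1998). The state space is $\Theta\times\prod_iU_i$, and we identify $\tau\in U_i$ with its belief on $\Theta\times U_{-i}$. Every type space with a parameter in $\Theta$ maps into this space by a map that preserves beliefs. By induction the map preserves the sets $R_i^k$, and therefore $h_i$.

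The \emph{strategic topology} on $U_i$ is the coarsest topology in which all the functions $h_i(\cdot\,;G,a)$ are continuous. Changing payoffs by at most $\delta$ changes $h_i$ by at most $2\delta$, so games with rational payoffs suffice. The topology is therefore second countable and pseudometrisable, and its open sets are measurable. From now on all topological terms refer to it, or to the corresponding product topology on states.

Let $C_i\subseteq U_i$ be the closure of the set of types of finite common prior models over $\Theta$.

\begin{theorem}\label{thm:universal}
On the universal type space over a finite set $\Theta$ there are a common prior $\mu^*$ and a continuous bet $f^*$, with $\E_if_i^*\ge0$ for all $i$, such that for every $i$ and every $\tau\in U_i$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\tau\in C_i$.
\item[(b)] $\E_if_i(\tau)=0$ for every continuous acceptable bet $f$ on the universal type space.
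\item[(c)] $\E_if_i^*(\tau)=0$.
\item[(d)] Every open neighbourhood of $\tau$ has positive $\mu^*$-probability.
\end{enumerate}
Moreover, every common prior on the universal type space, and every type in $C_i$, assigns probability one to $\Theta\times\prod_jC_j$.
\end{theorem}

\begin{proof}
(a) implies (b): Let $f$ be a continuous acceptable bet. The prior of a finite common prior model maps to a common prior on the universal type space. Under any common prior, the non-negative function $\sum_j\E_jf_j$ has integral zero. So $\E_if_i$ vanishes at all types of such models. It is continuous by Lemma \ref{lem:cont}, and hence vanishes on $C_i$.

\medskip
(b) implies (a): Let $\tau\notin C_i$. By Lemma \ref{lem:base} there are a game $G$, an action $a\in R_i(\tau;G,0)$ and $\eps>0$ such that $a$ is not $\eps$-rationalizable for any type of a finite common prior model.

For each $j$ and each nonempty $B\subseteq A_j$, let $Q_j(B)$ be the set of distributions $p$ of pairs $(\vartheta,B_{-j})$ with $\rho_b(p)\le\eps$ for all $b\in B$. Each of these conditions describes the projection of a polytope of conjectures. So $Q_j(B)$ is a polytope, possibly empty. It is cut out of the simplex by inequalities $\int g\,dp\ge0$, with $g$ ranging over a finite set $\mathcal G_j(B)$.

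Let $\nu$ be a non-negative measure on the finite set of tuples $(\vartheta,B_1,\dots,B_n)$ such that
\begin{equation*}
\int_{\{B_j=B\}}g\,d\nu\ge0\qquad\text{for all }j,\ B\text{ and }g\in\mathcal G_j(B).
\end{equation*}
If $\nu\neq0$, then after normalisation it is a finite common prior model whose signals are the sets of positive probability. The belief at signal $B$ lies in $Q_j(B)$. By (R2), all actions in $B$ are $\eps$-rationalizable at that signal. Hence $\nu(a\in B_i)=0$.

By Farkas' lemma there are functions $\varphi_j(\vartheta,B_1,\dots,B_n)$ with
\begin{equation*}
\sum_j\varphi_j+1_{\{a\in B_i\}}\le0,
\end{equation*}
where for each fixed $B_j$ the function $\varphi_j$ is a non-negative combination of members of $\mathcal G_j(B_j)$. Put $\psi_j=\varphi_j$ for $j\ne i$, and put $\psi_i=-\sum_{j\neq i}\varphi_j$. Then $\psi_i\ge\varphi_i+1_{\{a\in B_i\}}$. Define a bet on the universal type space by
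\begin{equation*}
f_j=\int_0^\eps\psi_j\big(\theta,R_1(G,z),\dots,R_n(G,z)\big)\,dz .
\end{equation*}
The integrand is jointly measurable in $z$ and the state, by induction on the rounds of elimination.

Let $z\le\eps$. By (R1), under any type $\tau_j$ the law of $(\theta,R_{-j}(G,z))$ lies in $Q_j(R_j(\tau_j;G,z))$. Therefore $\E_jf_j\ge0$ everywhere, and $\E_if_i(\tau)\ge\eps$.

It remains to check continuity. At two states with the same value of $\theta$, the integrands agree unless $z$ lies weakly between the two values of some $h_j(\cdot\,;G,b)$. So $f$ is a Lipschitz function of $\theta$ and of these finitely many continuous functions. Thus (b) fails.

\medskip
The bet $f^*$: The open sets $\{\E_if_i>0\}$, with $f$ continuous and acceptable, have union $U_i\setminus C_i$. By second countability, countably many bets $f^k$ suffice for all players. Scale them so that $|f_i^k|\le1$, and put $f^*=\sum_k2^{-k}f^k$, an empty sum being zero. Then (c) is equivalent to (a).

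\medskip
The prior $\mu^*$: Choose a sequence of finite common prior models whose types are dense in every $C_i$. Let $\mu^1,\mu^2,\dots$ be the images of their priors. Then $\mu^*=\sum_k2^{-k}\mu^k$ is a common prior for which (d) is equivalent to (a).

\medskip
Finally, $\sum_j\E_jf_j^*$ has integral zero under every common prior, so every common prior is concentrated on $\Theta\times\prod_jC_j$. Let $O$ be the complement of $\Theta\times C_{-i}$ in $\Theta\times U_{-i}$. The function $\tau\mapsto\tau(O)$ is lower semicontinuous by Lemma \ref{lem:cont}. It vanishes at the types of finite common prior models, and hence on $C_i$.
\end{proof}

It follows that $C_i$ contains almost every type of any type space with a common prior. By Theorem \ref{thm:main}, it contains every type of any type space without a fee-proof bet.

\section{Examples}\label{sec:ex}

\begin{example}
Hellman and Pint\'er (2025, Examples 8 and 9) give two type spaces with the same common prior. They show that the first has no acceptable bet, and that the second has one. The second consists of copies of $\{0,1,2,\dots\}$. In each copy Anne's cells are $\{0\},\{1,2\},\{3,4\},\dots$, Ben's cells are $\{0,1\},\{2,3\},\dots$, and beliefs are uniform on cells.

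Suppose that this second space has a fee-proof bet, scaled so that $|f_i|\le1$. Fix a copy in which somebody takes part, and $z\in(0,1)$ with $1-z<2c$. On a cell $\{m,m+1\}$ where $i$ takes part,
\begin{equation*}
z^mf_i(m)+z^{m+1}f_i(m+1)\ge z^m\big(2c-(1-z)\big)>0 .
\end{equation*}
The cell $\{0\}$ contributes at least $c$ if Anne takes part there, and cells where a player stays out contribute zero. Hence $\sum_mz^m\sum_if_i(m)>0$, which is impossible. So both type spaces satisfy the conditions of Theorem \ref{thm:main}.
\end{example}

Improper priors are often justified as stand-ins for proper ones. Theorem \ref{thm:main} gives an exact test of this for rationalizable behaviour. The flat prior used in global games passes the test.

\begin{example}
A state is a pair $(m,\xi)\in\R^d\times(\R^d)^n$, and player $i$ observes $x_i=m+\xi_i$. She believes that $\xi$ has a given joint density, the same for all players and types, and that $m=x_i-\xi_i$. These are the posteriors of the flat prior on $m$. They are not strongly consistent, because a payment from player 2 to one single type of player 1 is an acceptable bet.

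Suppose that there is a fee-proof bet with $|f_i|\le1$ and $F_i=\{x_i\in Y_i\}$. If every $Y_i$ is Lebesgue null, a participant is sure that she is the only one. She then expects zero, a contradiction. So for every $\delta>0$ the number $V=\sum_i\int_{Y_i}e^{-\delta|x|}dx$ is positive and finite.

Choose $L$ so that the event $\max_j|\xi_j|\le L$ has probability at least $1-c/2$, and let $\chi$ be its indicator. Taking expectations over $\xi$, and using $\sum_if_i=0$, we get
\begin{align*}
\frac c2V&\le\sum_i\E\Big[\chi\int e^{-\delta|m+\xi_i|}f_i(m,\xi)\,dm\Big]\\
&=\sum_i\E\Big[\chi\int\big(e^{-\delta|m+\xi_i|}-e^{-\delta|m|}\big)f_i(m,\xi)\,dm\Big]\le(e^{\delta L}-1)V .
\end{align*}
This is false for small $\delta$. Hence the conditions of Theorem \ref{thm:main} hold.
\end{example}

The usual improper prior for an unknown mean and variance fails the test. The bet below is a two-player relative of the conditional anomaly of Buehler and Feddersen (1963).

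\begin{example}
Anne observes $x\in\R^2$ and Ben observes $y\in\R^2$. The four coordinates are independent normal draws with mean $m$ and variance $\sigma^2$, and the prior is $dm\,d\sigma/\sigma$. Put $r(x)=|x_1-x_2|$. The states are the pairs $(x,y)$ with $r(x),r(y)>0$. Let $q(x,y)^2$ be the sum of squared deviations of the four draws from their average. Integrating out $m$ and $\sigma$ shows that Anne's belief about $y$ has density $\kappa\,r(x)\,q(x,y)^{-3}$, for a constant $\kappa>0$. Ben's belief is symmetric.

A player takes part when her two draws have opposite signs. If both take part and $1/2\le r(y)/r(x)\le2$, Ben pays Anne
\begin{equation*}
q(x,y)^3\,\frac{r(y)-r(x)}{r(x)^2\,r(y)^2}.
\end{equation*}
Otherwise nothing is paid. The payment is bounded, because $q\le r(x)+r(y)$ when both take part. The map $r$ carries Lebesgue measure on $\{y_1y_2<0\}$ to $2r\,dr$. So every participating type of Anne expects
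\begin{equation*}
\kappa\,r(x)\int_{r(x)/2}^{2r(x)}\frac{r-r(x)}{r(x)^2r^2}\,2r\,dr=2\kappa\Big(\frac32-\ln4\Big)>0,
\end{equation*}
and by symmetry so does every participating type of Ben. The bet is fee-proof. Hence, in some finite game whose payoffs depend on the draws, these beliefs rationalize an action that no finite common prior model rationalizes, even approximately.
\end{example}

\section{Conclusions}\label{sec:con}

Gul (1998) and Aumann (1998) disagreed on whether a common prior means anything when there is no actual ex-ante stage. Theorem \ref{thm:main} gives an interim condition, the absence of fee-proof bets, that holds exactly when a finite ex-ante stage can be supplied with arbitrarily small effect on rationalizable behaviour in any finitely many finite games. Strongly consistent beliefs satisfy it. Theorem \ref{thm:universal} gives the corresponding condition for a single hierarchy of beliefs over a fixed finite parameter set.

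The approximating model depends on the games and on the tolerance. We do not claim an approximation that is uniform over all games.

\appendix

\section{Random Dates}

The following lemma is contained in Theorem 10 of Jakobsen, S\o rensen and Conitzer (2016). We include a short proof, without their bounds.

\begin{lemma}\label{lem:dates}
For all positive integers $K,D$ and every $\eta>0$ there are bounded random integers $K<X_1<\dots<X_D$ such that the laws of $X_J$ and $X_{J'}$ are within $\eta$ in total variation whenever $|J|=|J'|$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the set of pairs $(J,J')$ of nonempty subsets of $\{1,\dots,D\}$ of equal size. Consider the following zero-sum game. The minimiser picks a $D$-element subset $X$ of $\{K+1,\dots,K+M\}$. For each pair in $\mathcal P$, the maximiser picks a function $g_{J,J'}$ from the $|J|$-element subsets of this interval to $[0,1]$. The payoff is
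\begin{equation*}
\sum_{(J,J')\in\mathcal P}\big(g_{J,J'}(X_J)-g_{J,J'}(X_{J'})\big).
\end{equation*}
Colour each subset by the values of these functions, rounded down to multiples of $\eta/|\mathcal P|$. Let $M$ be large in terms of $D$ and $\eta$. The finite Ramsey theorem, applied to the sizes $1,\dots,D$ in turn, gives an $X$ whose subsets of equal size have equal colours. Its payoff is at most $\eta$.

The maximiser's strategy set is compact and convex, and the payoff is linear on it. By the minimax theorem, some random $X$ holds every strategy to at most $\eta$. The best payoff against this $X$ is the sum of the total variation distances in question.
\end{proof}

\section{The Strategic Topology}

For two players, the first lemma below is essentially in Dekel, Fudenberg and Morris (2006), who also use scoring rules. Product and subsidy games appear in Ely and P\k{e}ski (2011). We give the arguments for $n$ players.

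In the \emph{product} $G\times G'$, both games are played and payoffs are added. By (R1) and (R2), a pair of rationalizable actions is rationalizable, and each coordinate of an $\eps$-rationalizable pair is $\eps$-rationalizable.

In the \emph{subsidy game} $G^\kappa$, each player $j$ plays $G$ and also names an action of player $j+1$ (modulo $n$). A player receives an extra $\kappa>0$ if she plays the action named for her. Then
\begin{equation}\label{eq:subsidy}
R_i(G^\kappa,\eps)=R_i(G,\eps+\kappa)\times A_{i+1}.
\end{equation}
Both inclusions follow from (R1) and (R2). The subsidy changes the gain from a deviation by at most $\kappa$. A player who conjectures that her own action is named loses exactly $\kappa$ of subsidy by changing it.

\begin{lemma}\label{lem:base}
Let $\tau\in U_i$. The sets $\{h_i(\cdot\,;G,a)<\eps\}$, where $a\in R_i(\tau;G,0)$ and $\eps>0$, form a neighbourhood base at $\tau$.
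\end{lemma}

\begin{proof}
Call these sets basic. By taking products, a finite intersection of basic sets contains a basic set. So it suffices to find a basic set inside each set $\{h_i(\cdot\,;G,a)<c\}$ or $\{h_i(\cdot\,;G,a)>c\}$ that contains $\tau$.

In the first case choose $\kappa$ with $h_i(\tau;G,a)<\kappa<c$. By \eqref{eq:subsidy}, the game $G^\kappa$, the action $a$ with any name, and $\eps=c-\kappa$ give such a set.

In the second case we may assume $c\ge0$. Choose $\eps,\gamma>0$ with $c<\eps-\gamma$ and $\eps+\gamma<h_i(\tau;G,a)$. Choose $k$ with $a\notin R_i^k(\tau;G,\eps+\gamma)$. In a new game $G'$, each player $j$ announces distributions $p_j^1,\dots,p_j^k$ of pairs $(\vartheta,B_{-j})$, taken from a finite grid that is $\eta$-dense in the Euclidean norm. An announcement defines nonempty sets
\begin{equation*}
\hat B_j^0=A_j,\qquad\hat B_j^m=\{b\in A_j:\rho_b(p_j^m)\le\eps\}.
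\end{equation*}
Player $j$ pays the sum over $m$ of the squared Euclidean distance between $p_j^m$ and the point mass at $(\theta,\hat B_{-j}^{m-1})$.

Let $q^m$ be the law of this pair under a conjecture. Her expected payment is $\sum_m\|p_j^m-q^m\|^2$ plus a term that she does not control. So an $\eta$-best reply has $\|p_j^m-q^m\|^2\le\eta+\eta^2$ for every $m$. Take $\eta$ so small that this forces $|\rho_b(p_j^m)-\rho_b(q^m)|\le\gamma$ for all $b$.

We claim that every $\eta$-rationalizable announcement of every type $\tau_j$ satisfies
\begin{equation*}
R_j^m(\tau_j;G,\eps-\gamma)\subseteq\hat B_j^m\subseteq R_j^m(\tau_j;G,\eps+\gamma).
\end{equation*}
This is trivial for $m=0$. If it holds for $m-1$, then the conjecture supplied by (R1) satisfies
\begin{equation*}
\rho_b\big(\tau_j,R^{m-1}(G,\eps+\gamma)\big)\le\rho_b(q^m)\le\rho_b\big(\tau_j,R^{m-1}(G,\eps-\gamma)\big),
\end{equation*}
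which gives the claim for $m$.

Take any $a'\in R_i(\tau;G',0)$. For this announcement $a\notin\hat B_i^k$. So every type with $h_i(\cdot\,;G',a')<\eta$ has $a\notin R_i^k(G,\eps-\gamma)$, and hence $h_i(\cdot\,;G,a)>c$.
\end{proof}

\begin{lemma}\label{lem:cont}
For every open $O\subseteq\Theta\times U_{-i}$, the function $\tau\mapsto\tau(O)$ is lower semicontinuous on $U_i$. Consequently $\E_ig$ is continuous whenever $g$ is bounded and continuous.
\end{lemma}

\begin{proof}
Let $0<p<\tau(O)$. Given $\vartheta\in\Theta$, a game $G$ and actions $a_{-i}$, write
\begin{equation*}
V(\kappa)=\{\vartheta\}\times\prod_{j\ne i}\{h_j(\cdot\,;G,a_j)<\kappa\}.
\end{equation*}
By Lemma \ref{lem:base} and products, each point of $O$ lies in such a set $V(\kappa)$ with $V(2\kappa)\subseteq O$. By second countability and countable additivity, finitely many of these sets $V_m(\kappa_m)$ have a union $V$ with $\tau(V)>p$. Denote their data by $\vartheta_m$, $G_m$ and $a^m_{-i}$.

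Let $H$ be the product of the subsidy games $G_m^{\kappa_m}$. Let $Z$ be the event that, for some $m$, the parameter is $\vartheta_m$ and the opponents of $i$ play $a_{-i}^m$ in $G_m$. By \eqref{eq:subsidy}, on $V$ the opponents have rationalizable actions in $H$ that bring about $Z$. If $0<\eta<\min_m\kappa_m$, their $\eta$-rationalizable actions can bring about $Z$ only on $O$.

Form $H'$ by letting player $i$ also decide whether to buy, at price $p$, a ticket that pays $1$ on $Z$. This decision does not affect the other players' payoffs, and it can be made optimally against any conjecture. By (R1) and (R2), at every tolerance the rationalizable sets of $H'$ therefore project onto those of $H$.

Since $\tau(V)>p$, the type $\tau$ has a rationalizable action $a'$ in $H'$ that includes buying. If $h_i(\tau';H',a')<\eta$, then $\tau'$ has a conjecture on $\eta$-rationalizable play under which $Z$ has probability at least $p-\eta$. Hence $\tau'(O)\ge p-\eta$. This proves lower semicontinuity.

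Now let $\tau^k\to\tau$. By the portmanteau theorem the beliefs $\tau^k$ converge weakly to $\tau$. The spaces are separable and pseudometrisable, so the products of these beliefs with the point masses at $\tau^k$ also converge weakly. Thus $\E_ig(\tau^k)\to\E_ig(\tau)$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Aumann RJ (1998) Common priors: a reply to Gul. Econometrica 66:929--938
\item Bergemann D, Morris S, Veiel R (2024) A strategic topology on information structures. arXiv:2411.09149
\item Buehler RJ, Feddersen AP (1963) Note on a conditional property of Student's $t$. Annals of Mathematical Statistics 34:1098--1100
\item Chen YC, Di Tillio A, Faingold E, Xiong S (2017) Characterizing the strategic impact of misspecified beliefs. Review of Economic Studies 84:1424--1471
\item Dekel E, Fudenberg D, Morris S (2006) Topologies on types. Theoretical Economics 1:275--309
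\item Dekel E, Fudenberg D, Morris S (2007) Interim correlated rationalizability. Theoretical Economics 2:15--40
\item Dubins LE (1975) Finitely additive conditional probabilities, conglomerability and disintegrations. Annals of Probability 3:89--99
\item Ely JC, P\k{e}ski M (2011) Critical types. Review of Economic Studies 78:907--937
\item Feinberg Y (2000) Characterizing common priors in the form of posteriors. Journal of Economic Theory 91:127--179
\item Gossner O, Veiel R (2026) Direct representations for interim correlated rationalizability. arXiv:2607.21851
\item Gul F (1998) A comment on Aumann's Bayesian view. Econometrica 66:923--927
\item Heifetz A (2006) The positive foundation of the common prior assumption. Games and Economic Behavior 56:105--120
\item Heifetz A, Samet D (1998) Topology-free typology of beliefs. Journal of Economic Theory 82:324--341
\item Hellman Z, Pint\'er M (2022) Charges and bets: a general characterisation of common priors. International Journal of Game Theory 51:567--587
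\item Hellman Z, Pint\'er M (2025) Consistent beliefs without common prior. arXiv:2501.09835
\item Jakobsen SK, S\o rensen TB, Conitzer V (2016) Timeability of extensive-form games. Innovations in Theoretical Computer Science; arXiv:1502.03430
\item Lehrer E, Samet D (2014) Belief consistency and trade consistency. Games and Economic Behavior 83:165--177
\item Lipman BL (2003) Finite order implications of common priors. Econometrica 71:1255--1267
\item Mertens JF, Zamir S (1985) Formulation of Bayesian analysis for games with incomplete information. International Journal of Game Theory 14:1--29
\item Morris S (1994) Trade with heterogeneous prior beliefs and asymmetric information. Econometrica 62:1327--1347
\item Morris S, Oyama D, Takahashi S (2024) Implementation via information design in binary-action supermodular games. Econometrica 92:775--813
\item Nau RF, McCardle KF (1990) Coherent behavior in noncooperative games. Journal of Economic Theory 50:424--444
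\item R\'enyi A (1955) On a new axiomatic theory of probability. Acta Mathematica Academiae Scientiarum Hungaricae 6:285--335
\item Samet D (1998) Common priors and separation of convex sets. Games and Economic Behavior 24:172--174
\item Williams PM (2007) Notes on conditional previsions. International Journal of Approximate Reasoning 44:366--383
\end{list}

\end{document}
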